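\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{heredity}{Heredity}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\let\emptyset\varnothing

\title{On the Worst-Case Welfare-Relevance of\\ Hereditary Two-Stage Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-stage model explains choice as maximization over an unobserved shortlist. We ask what share of pairwise comparisons such a model lets an observer infer in the worst case, when alternatives are many and a vanishing share of her inferences may be wrong. For every model closed under relabeling and deleting alternatives, this guarantee is either zero or $1/r$ for an integer $r$. A fixed collection of linearly many menus approaches it. We then determine which lower bounds on the size of the shortlist give the leading models a positive guarantee. Size bounds and consistency conditions turn out to be complements. If a share $\alpha\le 1/2$ of every menu is considered, the guarantee is zero without a consistency condition, one for competition filters, and exactly $1/(1+\lfloor\log\alpha/\log(1-\alpha)\rfloor)$ for attention filters. Without the size bound, all three guarantees are zero. The same values hold for attention overload and random attention when choice probabilities are observed.
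\end{abstract}

\section{Introduction}

Welfare analysis under bounded rationality requires a model that says something about preferences. \citet{FN24} show that the leading two-stage models often do not. In these models a decision maker (DM) forms a shortlist and picks the best alternative on it. They reveal nothing about a DM who looks rational, and in experimental data they reveal about 2\% of all comparisons at best. Adding an \emph{attention floor}, under which at least two alternatives are considered, raises the figure to about 20\%. Since the gain is nearly the same in every model, the authors suggest that the size of the shortlist matters much more than the mechanics of its formation.

This raises a general question. An observer usually commits to a model before she meets DM. \emph{How much of DM's preference does the model guarantee that she will learn, and from how many observations?} We answer this question, asymptotically in the number $n$ of alternatives, for every \emph{hereditary} model, meaning one that is closed under relabeling and deleting alternatives. We allow menus below any fixed size to be unobservable, so the results do not rely on choices from doubletons.

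We use two standards of inference. The exact standard counts the comparisons on which all rationalizing preferences agree. The approximate standard lets the observer report any set of comparisons, provided that each rationalizing preference contradicts at most a share $\eps$ of them. The \emph{guarantee} of a model is the share of all comparisons that she can report in the worst case, as $n\to\infty$ and then $\eps\to0$.

Our first result is a reciprocal law. Under either standard, the worst-case share of a hereditary model is one of
\[
1,\quad \tfrac12,\quad \tfrac13,\quad \tfrac14,\quad\ldots,\quad 0.
\]
For instance, a model that guarantees more than half of the comparisons guarantees almost all of them. The guarantee is $1/r$, where the \emph{index} $r$ is the largest number of arbitrarily large categories of alternatives whose relative ranking the model can leave open.

Our second result is that the guarantee does not need rich data. Whenever $r$ is finite, some collection of $O(n)$ menus of bounded size, fixed in advance, comes within $\eps$ of what exponentially many menus guarantee. The same data let the observer draw a list of $r$ alternatives that is likely to contain a nearly best one. Both conclusions survive arbitrary mistakes in a small constant share of the observations.

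We then turn to specific models. Under the exact standard, a floor guarantees nothing in the leading models unless it forces \emph{full} attention on some observable menus. Under the approximate standard the models separate. Without a consistency condition, the floor must exceed half of the menu at some menu size. With the competition filters of \citet{LMNO}, a floor of two at a single menu size guarantees almost the entire preference. With the attention filters of \citet{MNO}, any unbounded floor gives a positive guarantee, and a floor equal to a share $\alpha$ of the menu gives the index
\[
1+\left\lfloor \frac{\log\alpha}{\log(1-\alpha)}\right\rfloor .
\]
Thus the assumption that DM considers a tenth of each menu guarantees nothing, everything, or $1/22$ of the comparisons, depending on the mechanics with which it is combined.

The closest earlier work is \citet{FN24} and \citet{FN22}. The latter paper axiomatizes attention filters with a floor, computes their revealed preference on a given data set, and mentions proportional floors as a variant. \citet{MNO} already note that a floor of two identifies preferences from doubletons, and \citet{RAM,AOM} use related assumptions on doubletons in stochastic models. Floors without a consistency condition are a case of the order-$k$ rationality of \citet{BCNR}. \citet{dCR} test two-stage models on incomplete data, and \citet{AG} enumerate and refine their rationalizations. These papers study what a given data set implies. We study what a model secures across all data sets. Our second result also bears on the concern of \citet{DMMT} that identification from individual choice needs many overlapping menus: for the worst-case guarantee, a bounded number of menus per alternative is enough.

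Several tools come from elsewhere. Hereditary properties of choice are studied by \citet{GPW}, who ask how rare they are. The index plays the role of the chromatic number in the theorems of \citet{Turan} and \citet{ES}, both of which we use. Sparse random designs are familiar from approximate sorting \citep{BB}, and our construction of lists adapts the sample compression argument of \citet{LW}.

Section 2 sets out the definitions and Section 3 states the results. Section 4 illustrates them, and Section 5 concludes. The proofs are in the Appendix.

\section{Definitions}

Let $X$ be a set of $n$ alternatives. A \textbf{preference} is a strict linear order on $X$. Fix throughout an integer $m\ge2$, the smallest observable menu size. A \textbf{problem} is a set $B\subseteq X$ with $|B|\ge m$. A \textbf{data set} $(\gB,c)$ consists of a collection $\gB$ of problems and a choice $c(B)\in B$ for each $B\in\gB$. It is \textbf{complete} if $\gB$ contains all problems, and \textbf{rational} if $c$ maximizes some preference.

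\paragraph{Two-Stage Models}
A \textbf{filter} on $X$ assigns to each non-empty $B\subseteq X$ a non-empty set $F(B)\subseteq B$. A \textbf{two-stage model} $\cF$ specifies a non-empty collection $\cF(X)$ of filters for each finite $X$. Our general results make one assumption.

\begin{heredity}
If $F\in\cF(X)$ and $\phi:Y\to X$ is injective, then the filter $B\mapsto\phi^{-1}(F(\phi(B)))$ belongs to $\cF(Y)$.
\end{heredity}

\noindent
In words, the model does not refer to the names of the alternatives, and a DM who follows it on $X$ also follows it on each subset of $X$.

\paragraph{Revealed Preferences}
A preference $\succ$ \textbf{rationalizes} $(\gB,c)$ if some $F\in\cF(X)$ satisfies $c(B)=\max(F(B),\succ)$ for all $B\in\gB$. Let $\cI$ be the set of such preferences. When $\cI\ne\emptyset$ the data set is \textbf{rationalizable}, and its revealed preference $\succ^*$ is the intersection of the members of $\cI$.

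We use two simple facts repeatedly. Deleting observations can only enlarge $\cI$. Under heredity, if $\succ$ rationalizes a data set and $Y\subseteq X$, then the restriction of $\succ$ to $Y$ rationalizes the observations on subsets of $Y$, viewed as a data set on $Y$.

\begin{defn}
A \textbf{report} is an asymmetric relation $P$ on $X$. Its \textbf{density} is $|P|/\binom n2$. It is \textbf{$\eps$-reliable} if $|P\setminus{\succ}|\le\eps|P|$ for every ${\succ}\in\cI$. Let $w_\eps(n)$ be the largest number such that every rationalizable complete data set on $n$ alternatives has an $\eps$-reliable report of at least that density. The \textbf{guarantee} of the model is
\[
W=\lim_{\eps\downarrow0}\ \liminf_{n\to\infty}\ w_\eps(n).
\]
\end{defn}

\noindent
The largest $0$-reliable report is $\succ^*$. Hence $w_0(n)$ is the worst case of the density used by \citet{FN24}. No experiment, adaptive or not, can improve on $w_\eps(n)$, because the complete data set contains every possible observation.

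\subsection{Prominent Models and Attention Floors}

\begin{itemize}
\item[--] \textbf{No Consistency} (NC): all filters.
\item[--] \textbf{Limited Attention} \citep[LA,][]{MNO}: attention filters, for which $y\in B\setminus F(B)$ implies $F(B\setminus\{y\})=F(B)$.
\item[--] \textbf{Limited Consideration} \citep[LC,][]{LMNO}: competition filters, for which $B\subseteq Y$ implies $F(Y)\cap B\subseteq F(B)$.
\item[--] \textbf{Rational Shortlist Method} \citep[RSM,][]{MM}: $F(B)$ is the set of undominated members of $B$ under an acyclic relation $\succ_0$.
\item[--] \textbf{Transitive Rational Shortlist Method} \citep[TRSM,][]{AK}: as RSM, with $\succ_0$ transitive.
\end{itemize}

\noindent
As in \citet{FN24}, the second stage is a linear order in all five models. We have $\text{TRSM}\subseteq\text{RSM}\subseteq\text{LC}$ and $\text{TRSM}\subseteq\text{LA}$.

A \textbf{floor} assigns to each size $s\ge m$ an integer $k(s)\in\{1,\dots,s\}$. The amended model $\cF_k$ consists of the filters in $\cF$ with $|F(B)|\ge k(|B|)$ for every problem $B$. No floor is imposed on menus with fewer than $m$ alternatives, and $k\equiv1$ gives the original model. For every floor, all five amended models are hereditary and contain the identity filter.

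\section{Welfare Guarantees}

\subsection{The Reciprocal Law}

Suppose DM sorts the alternatives into categories, settles on one category in each problem, and compares only the alternatives in it. Her choices may reveal her ranking within each category while saying nothing across categories. We show that this kind of ambiguity accounts for the worst case of every hereditary model.

Let $X$ be partitioned into non-empty \textbf{categories} $A_1,\dots,A_R$. A preference is \textbf{blockwise} if every category is an interval of it.

\begin{defn}
A rationalizable complete data set \textbf{confounds} the categories if, for every ordered pair $i\ne j$, some blockwise preference in $\cI$ puts $A_i$ above $A_j$. It \textbf{leaves them unranked} if $\succ^*$ relates no two alternatives from different categories.

The \textbf{index} $r$ of a model is the supremum of the integers $R$ such that, for every $t$, some data set confounds $R$ categories of size $t$. The \textbf{exact index} $r_0$ is defined in the same way, with ``leaves unranked'' in place of ``confounds.''
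\end{defn}

\noindent
Thus $1\le r\le r_0\le\infty$. We write $1/\infty=0$.

\begin{thm}\label{thm:law}
Let $\cF$ be hereditary.
\begin{enumerate}
\item[(i)] $\lim_{n\to\infty}w_0(n)=1/r_0$.
\item[(ii)] $W=1/r$. More precisely, $\liminf_n w_\eps(n)\ge1/r$ for every $\eps>0$, while
\[
w_\eps(n)\le\frac{1}{R(1-R^2\eps)}
\]
for every positive integer $R\le\min\{r,n\}$ with $R^2\eps<1$.
\end{enumerate}
For $m=2$, every positive integer is both the index and the exact index of some hereditary model.
\end{thm}

\citet{FN24} emphasize \emph{inconsistency-dependency}: the leading models reveal nothing from rational data. This clearly forces $w_0(n)=0$. For submodels of LA or LC, Theorem \ref{thm:law} supplies a converse.

\begin{cor}\label{cor:converse}
Let $m=2$, and let $\cF$ be a hereditary model contained in LA or contained in LC. Then $w_0(n)\to0$ if and only if every rational data set is rationalizable and has ${\succ^*}=\emptyset$.
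\end{cor}

\noindent
So if such a model extracts one comparison from one rational data set, it extracts a fixed positive share of all comparisons from \emph{every} rationalizable complete data set with enough alternatives.

\subsection{Linearly Many Observations}

The guarantee is defined through complete data sets, which cannot be collected when $n$ is large. The next theorem removes this requirement. To allow for mistakes, let $\cI^+\supseteq\cI$ be the set of preferences that rationalize the data after at most $n$ observations are deleted. The deleted observations may depend on the preference.

\begin{thm}\label{thm:design}
Let $\cF$ be hereditary with finite index $r$, and let $0<\eps<1$. There is a constant $C$ such that, for all large $n$, some collection $\gB$ of at most $Cn$ problems, each of size at most $C$, has the following properties. For every $c$ on $\gB$ with $\cI^+\ne\emptyset$:
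\begin{enumerate}
\item[(i)] there is a strict partial order $P$ of density at least $1/r-\eps$ such that $|P\setminus{\succ}|\le\eps|P|$ for every ${\succ}\in\cI^+$;
\item[(ii)] there is a lottery over lists of at most $r$ alternatives such that, for every ${\succ}\in\cI^+$, the list contains one of the $\lceil\eps n\rceil$ best alternatives of $\succ$ with probability at least $1-\eps$.
\end{enumerate}
\end{thm}

\noindent
The design draws linearly many small groups of alternatives at random and offers every problem inside each group. The model determines only the size and the number of the groups.

\begin{remark}\label{rem:linear}
The linear order cannot be improved for a model that contains the identity filter. If $\eps<1/2$, a rational data set with $N$ problems has no $\eps$-reliable report with more than $Nn/(1-2\eps)$ comparisons.
\end{remark}

\subsection{Floors and Mechanics}

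We now compute indices. All sizes $s$ and $s'$ below are at least $m$. We begin with the exact standard.

\begin{prop}\label{prop:exact}
Take any of the five models with a floor $k$. If $k(s)=s$ for some $s$, then $r_0=1$. Otherwise every rational data set has ${\succ^*}=\emptyset$, and $r_0=\infty$.
\end{prop}

\noindent
As long as DM may overlook one alternative per problem, any given alternative could be her overlooked favorite. The exact standard therefore cannot distinguish the five models in the worst case. However, one overlooked favorite affects fewer than $n$ of the $\binom n2$ comparisons. The approximate standard disregards doubts of this size, and the models then differ.

\begin{thm}\label{thm:floors}
Let $k$ be any floor.
\begin{enumerate}
\item[(i)] $\mathrm{NC}_k$ has guarantee $1$ if $2k(s)\ge s+2$ for some $s$, and guarantee $0$ otherwise.
\item[(ii)] $\mathrm{LC}_k$, $\mathrm{RSM}_k$ and $\mathrm{TRSM}_k$ have guarantee $1$ if $k(s)\ge2$ for some $s$, and guarantee $0$ otherwise. In the first case, two preferences that rationalize the same complete data set disagree on at most $2(s-2)n$ pairs.
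\item[(iii)] $\mathrm{LA}_k$ has a positive guarantee if and only if there are sizes $s,s'$ with
\[
k(s)\ge2\qquad\text{and}\qquad k(s)+k(s')\ge s+2 .
\]
\end{enumerate}
\end{thm}

\noindent
The condition in (i) is the condition in (iii) with $s'=s$. What an attention filter adds is the ability to combine floors at different menu sizes. It therefore adds nothing to the guarantee of a constant floor, but it gives every unbounded floor a positive guarantee, however slowly the floor grows. For proportional floors we obtain the exact value.

\begin{thm}\label{thm:alpha}
Let $0<\alpha<1$ and $k(s)=\lceil\alpha s\rceil$. For every $m$, the guarantee of $\mathrm{LA}_k$ is $1/\rho(\alpha)$, where
\[
\rho(\alpha)=\max\{R\in\mathbb N:(1-\alpha)^{R-1}\ge\alpha\}=1+\left\lfloor\frac{\log\alpha}{\log(1-\alpha)}\right\rfloor .
\]
\end{thm}

\noindent
One might expect the index to be $\lfloor1/\alpha\rfloor$, since a DM with that many categories meets the floor by considering only the best represented one. She can in fact confound more categories by giving them geometrically increasing weights. For small $\alpha$ the guarantee is asymptotic to $\alpha/\ln(1/\alpha)$.

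\begin{remark}\label{rem:lists}
For the model in Theorem \ref{thm:alpha} and $\eps<1/\rho(\alpha)$, the lists in Theorem \ref{thm:design}(ii) cannot be shortened, even with complete data.
\end{remark}

These results extend to random consideration with a fixed preference. Let $\mu(T|B)$ be the probability that DM considers the non-empty set $T\subseteq B$. The \textbf{random attention model} \citep[RAM,][]{RAM} requires $\mu(T|B)\le\mu(T|B\setminus\{y\})$ for $y\in B\setminus T$. The \textbf{attention overload model} \citep[AOM,][]{AOM} requires that the probability of considering an available alternative does not rise as the menu grows. A floor requires $\mu(T|B)=0$ whenever $B$ is a problem and $|T|<k(|B|)$.

\begin{cor}\label{cor:random}
Let an observation be the vector of choice probabilities in a problem. Then Theorem \ref{thm:law}(i)--(ii) and Theorem \ref{thm:design} hold for $\mathrm{RAM}_k$ and $\mathrm{AOM}_k$. Theorems \ref{thm:floors}(iii) and \ref{thm:alpha} hold with RAM in place of LA, and Theorem \ref{thm:floors}(ii) holds with AOM in place of LC.
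\end{cor}

\section{Illustration}

Table \ref{tab:values} lists the guarantees when doubletons are not observed. For every entry in the table, the worst case under the exact standard is zero, by Proposition \ref{prop:exact}.

\begin{table}[ht]
\centering
\begin{tabular}{lccccccc}
\toprule
 & & & \multicolumn{5}{c}{$k(s)=\lceil\alpha s\rceil$ with $\alpha$ equal to}\\
\cmidrule(l){4-8}
 & No floor & $k\equiv2$ & $1/10$ & $1/4$ & $1/3$ & $1/2$ & $3/5$\\
\midrule
NC & 0 & 0 & 0 & 0 & 0 & 0 & 1\\
LA & 0 & 0 & $1/22$ & $1/5$ & $1/3$ & $1/2$ & 1\\
LC, RSM, TRSM & 0 & 1 & 1 & 1 & 1 & 1 & 1\\
\bottomrule
\end{tabular}
\caption{The guarantee $W$ for $m=3$.}
\label{tab:values}
\end{table}

The first column shows what the mechanics achieve alone, and the first row shows what the floors achieve alone. In every column except the last, each positive entry comes from combining two assumptions that guarantee nothing separately.

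The experiment analyzed by \citet{FN24} has ten alternatives, so our limits do not predict its averages. Proposition \ref{prop:exact} does help to interpret them. Six of its twenty problems are doubletons, on which a floor of two means full attention. These alone reveal $6/45\approx13\%$ of the comparisons in every amended model, out of reported totals between 17\% and 21\%. If the doubletons are set aside and $m=3$, none of the five amended models reveals any comparison for a rational subject. Similar densities across models are therefore compatible with large differences in what the models can guarantee.

\section{Conclusion}

The worst-case welfare-relevance of a hereditary two-stage model with many alternatives is governed by its index. When the index $r$ is finite, linearly many observations let the observer reliably report nearly a share $1/r$ of the comparisons, and no experiment guarantees more as her tolerance for error vanishes. In the leading models, the size of the shortlist and the mechanics of its formation are complements.

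Our guarantees are asymptotic, and the constant in Theorem \ref{thm:design} is large. We have not addressed the cost of computing the reports. For attention filters with a general floor, we have determined when the index is finite, but not its value. Sharp constants for particular models would be the next step toward a practical design.

\begin{thebibliography}{99}

\bibitem[Akg\"un and Gerasimou(2026)]{AG}
\"O. Akg\"un and G. Gerasimou. Distilling models of bounded-rational choice: A constraint programming approach. arXiv:2607.03962, 2026.

\bibitem[Au and Kawai(2011)]{AK}
P. H. Au and K. Kawai. Sequentially rationalizable choice with transitive rationales. \emph{Games and Economic Behavior}, 73:608--614, 2011.

\bibitem[Barber\`a et al.(2022)]{BCNR}
S. Barber\`a, G. de Clippel, A. Neme, and K. Rozen. Order-$k$ rationality. \emph{Economic Theory}, 73:1135--1153, 2022.

\bibitem[Bollob\'as and Brightwell(1987)]{BB}
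B. Bollob\'as and G. Brightwell. Graphs whose every transitive orientation contains almost every relation. \emph{Israel Journal of Mathematics}, 59:112--128, 1987.

\bibitem[Cattaneo et al.(2020)]{RAM}
M. D. Cattaneo, X. Ma, Y. Masatlioglu, and E. Suleymanov. A random attention model. \emph{Journal of Political Economy}, 128:2796--2836, 2020.

\bibitem[Cattaneo et al.(2026)]{AOM}
M. D. Cattaneo, P. H. Y. Cheung, X. Ma, and Y. Masatlioglu. Attention overload. arXiv:2110.10650, version of September 2026.

\bibitem[Dardanoni et al.(2020)]{DMMT}
V. Dardanoni, P. Manzini, M. Mariotti, and C. J. Tyson. Inferring cognitive heterogeneity from aggregate choices. \emph{Econometrica}, 88:1269--1296, 2020.

\bibitem[de Clippel and Rozen(2021)]{dCR}
G. de Clippel and K. Rozen. Bounded rationality and limited data sets. \emph{Theoretical Economics}, 16:359--380, 2021.

\bibitem[Erd\H{o}s and Stone(1946)]{ES}
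P. Erd\H{o}s and A. H. Stone. On the structure of linear graphs. \emph{Bulletin of the American Mathematical Society}, 52:1087--1091, 1946.

\bibitem[Freer and Nosratabadi(2022)]{FN22}
M. Freer and H. Nosratabadi. Revealed preference analysis under limited attention. arXiv:2208.07659, 2022.

\bibitem[Freer and Nosratabadi(2024)]{FN24}
M. Freer and H. Nosratabadi. On the welfare (ir)relevance of two-stage models. arXiv:2411.08263, 2024.

\bibitem[Giarlotta et al.(2022)]{GPW}
A. Giarlotta, A. Petralia, and S. Watson. Bounded rationality is rare. \emph{Journal of Economic Theory}, 204:105509, 2022.

\bibitem[Littlestone and Warmuth(1986)]{LW}
N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

\bibitem[Lleras et al.(2017)]{LMNO}
J. S. Lleras, Y. Masatlioglu, D. Nakajima, and E. Y. Ozbay. When more is less: Limited consideration. \emph{Journal of Economic Theory}, 170:70--85, 2017.

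\bibitem[Manzini and Mariotti(2007)]{MM}
P. Manzini and M. Mariotti. Sequentially rationalizable choice. \emph{American Economic Review}, 97:1824--1839, 2007.

\bibitem[Masatlioglu et al.(2012)]{MNO}
Y. Masatlioglu, D. Nakajima, and E. Y. Ozbay. Revealed attention. \emph{American Economic Review}, 102:2183--2205, 2012.

\bibitem[Tur\'an(1941)]{Turan}
P. Tur\'an. On an extremal problem in graph theory (in Hungarian). \emph{Matematikai \'es Fizikai Lapok}, 48:436--452, 1941.

\end{thebibliography}

\appendix
\section{Proofs}

We use two classical facts about graphs on $n$ vertices. A graph with no clique on $R+1$ vertices has at most $(1-1/R)n^2/2$ edges \citep{Turan}. For fixed $R,t\ge1$, a graph with no complete $(R+1)$-partite subgraph with parts of size $t$ has at most $(1-1/R+o(1))\binom n2$ edges \citep{ES}.

\subsection{Proof of Theorem \ref{thm:law}}

\paragraph{Upper bounds.}
Split $n\ge R$ alternatives into $R$ categories as evenly as possible. Each alternative shares its category with at most $(n-1)/R$ others, so at most $\binom n2/R$ pairs lie within categories.

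If $R\le r_0$, take a data set that leaves $R$ categories of size $n$ unranked, and restrict it to such a split. By heredity the categories remain unranked. Hence $w_0(n)\le1/R$.

If $R\le r$, the same restriction gives a data set that confounds such a split. Let $P$ be $\eps$-reliable. For $i\ne j$, a single preference in $\cI$ contradicts all of $P\cap(A_i\times A_j)$, so this set has at most $\eps|P|$ elements. Thus $|P|\le\binom n2/R+R^2\eps|P|$, which is the bound in (ii). Letting $R$ grow settles the cases $r_0=\infty$ and $r=\infty$.

\paragraph{Lower bounds.}
Suppose $r_0<\infty$. Choose $t$ such that no data set leaves $r_0+1$ categories of size $t$ unranked. Given a rationalizable complete data set, join two alternatives if $\succ^*$ does not relate them. This graph has no complete $(r_0+1)$-partite subgraph with parts of size $t$, since restricting the data to its vertices would contradict the choice of $t$. The Erd\H{o}s--Stone theorem gives $w_0(n)\ge1/r_0-o(1)$.

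Suppose $r<\infty$ and $0<\eps'<\min\{\eps,1\}$. Given a rationalizable complete data set on enough alternatives, keep only the problems supplied by Theorem \ref{thm:design} for $\eps'$. (That theorem is proved independently below.) The resulting report has density at least $1/r-\eps'$, and it remains $\eps$-reliable when the other observations are restored. Let $\eps'\to0$.

\paragraph{Every index occurs.}
Let $m=2$ and fix $R$. Consider the filters obtained by partitioning $X$ into possibly empty sets $A_1,\dots,A_R$ and letting $F(B)=B\cap A_i$, where $i$ is the least maximizer of $|B\cap A_i|$. This model is hereditary. Choices depend on the preference only through the rankings within the sets $A_i$, so $r_0\ge r\ge R$.

Now fix a complete data set, one rationalization with preference $\succ$, and one of its sets $A_i$ with $|A_i|>R$. Choices from subsets of $A_i$ maximize $\succ$. The partition of any second rationalization cuts $A_i$ into pieces, one of which contains two alternatives $y,z$. No $x\in A_i$ lies in an earlier piece, for $x$ would then be chosen from $\{x,y\}$ and $\{x,z\}$ but not from $\{x,y,z\}$. This applies to every piece with two members, so all other non-empty pieces are later singletons. They lose every doubleton against members of the large piece, and so are among the $R-1$ worst members of $A_i$ under $\succ$. On the large piece, the second preference agrees with the doubleton choices and hence with $\succ$.

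Therefore $\succ^*$ relates any two members of $A_i$ that are not among its $R-1$ worst. This holds vacuously when $|A_i|\le R$. At least $\sum_i\binom{|A_i|}{2}-(R-1)n\ge n^2/(2R)-Rn$ comparisons are thus revealed, and (i) gives $r_0\le R$. \qed

\subsection{Proof of Corollary \ref{cor:converse}}

The ``if'' direction is immediate. Suppose $w_0(n)\to0$, so that $r_0=\infty$. Taking $t=1$, for each $n$ we obtain a rationalizable complete data set on $n$ alternatives with ${\succ^*}=\emptyset$.

Suppose that deleting an unchosen $y$ from some problem $B$ changes the choice. Under LA, every rationalization has $y\in F(B)$, so $c(B)\succ^*y$. Under LC, every rationalization has $c(B)\in F(B\setminus\{y\})$, so $c(B\setminus\{y\})\succ^*c(B)$. Both are impossible. Hence deleting unchosen alternatives never changes the choice, and $c$ maximizes the order $x_1=c(X)$, $x_2=c(X\setminus\{x_1\})$, and so on. Every rational data set on $n$ alternatives arises from this one by relabeling and deleting observations. \qed

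\subsection{Proof of Theorem \ref{thm:design}}

The following lemma provides a single design that works for all choice functions and all $q$-tuples of preferences at once.

\begin{lemma}\label{lem:design}
Let $\cF$ be hereditary with finite index $r$. Fix an integer $q\ge1$ and $\gamma\in(0,1)$. There is a constant $C$ such that, for all large $n$, some collection $\gB$ of at most $Cn$ problems of size at most $C$ has the following property. For every $c$ on $\gB$ and all ${\succ_1},\dots,{\succ_q}\in\cI^+$, one can mark at most $\gamma n^2$ pairs of alternatives so that any $r+1$ alternatives with no marked pair include two on whose ranking $\succ_1,\dots,\succ_q$ all agree.
\end{lemma}

\begin{proof}
Choose $t$ such that no data set confounds $r+1$ categories of size $t$. Put
\[
M=(r+1)t,\qquad L=\lceil q/\gamma\rceil,\qquad \delta=\frac{\gamma}{2L^q},\qquad p=(\delta/2)^M,
\]
and fix an integer $\lambda$ with $p\lambda>\max\{4q,\,8\ln(r+2)\}$.

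\medskip\noindent\textbf{Step 1: The design.}
Draw $\lambda n$ \emph{groups} independently and uniformly from the $M$-element subsets of $X$. Consider disjoint sets $U_0,\dots,U_r$, each of size at least $\delta n$. A group \emph{hits} this tuple if it has exactly $t$ members in each $U_i$. Drawing its members one at a time shows that this has probability at least $((\delta n-t)/n)^M$, which is at least $p$ for large $n$.

By Chernoff's bound, the probability that at most $p\lambda n/2$ groups hit the tuple is at most $e^{-p\lambda n/8}$. There are at most $(r+2)^n$ tuples. So, with probability tending to one,
\begin{equation}\label{eq:hit}
\text{every such tuple is hit by more than $2qn$ groups.}
\end{equation}
The probability that some pair of alternatives lies in three groups is at most $n^2(\lambda n)^3(M^2/n^2)^3$, which tends to zero. So, with probability tending to one,
\begin{equation}\label{eq:overlap}
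\text{every problem is contained in at most two groups.}
\end{equation}
Fix groups satisfying \eqref{eq:hit} and \eqref{eq:overlap}, and let $\gB$ consist of all problems contained in some group. We may take $C=2^M\lambda$.

\medskip\noindent\textbf{Step 2: The marked pairs.}
Take $c$ and ${\succ_1},\dots,{\succ_q}\in\cI^+$. Cut each $\succ_a$ into at most $L$ intervals of size at most $\lceil n/L\rceil$. The common refinement of these $q$ partitions has at most $L^q$ \emph{cells}. Mark a pair if its members share an interval of some $\succ_a$, or if one of them lies in a cell of size less than $\delta n$. There are at most $qn^2/(2L)\le\gamma n^2/2$ pairs of the first kind, and at most $L^q\delta n^2=\gamma n^2/2$ of the second.

\medskip\noindent\textbf{Step 3: Agreement.}
Suppose that $x_0,\dots,x_r$ are distinct, that none of their pairs is marked, and that the $q$ preferences are unanimous on none of their pairs. Their cells $U_0,\dots,U_r$ have size at least $\delta n$ and lie in distinct intervals of each $\succ_a$. Hence $x_i\succ_ax_j$ implies that $\succ_a$ puts all of $U_i$ above all of $U_j$. For each ordered pair $i\ne j$, this happens for some $a$.

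For each $a$, fix at most $n$ observations whose deletion lets $\succ_a$ rationalize the data. By \eqref{eq:overlap}, at most $2qn$ groups contain one of the deleted problems. By \eqref{eq:hit}, some group $Y$ hits $(U_0,\dots,U_r)$ and contains no deleted problem. The data on $Y$ are complete, and by heredity the restriction of every $\succ_a$ rationalizes them. They therefore confound the $r+1$ categories $Y\cap U_i$, each of size $t$. This contradicts the choice of $t$.
\end{proof}

We now prove the theorem. Its conclusions become stronger as $\eps$ falls, so assume $\eps\le1/(2r)$. Choose $q>r$ such that
\[
(1-\eps)^{q-1}<\frac1{2r}\qquad\text{and}\qquad\binom qr(1-\eps)^{q-r}<\frac12 .
\]
Take $\gB$ from Lemma \ref{lem:design} with $\gamma=\eps^2/(4q^2)$, and take any $c$ with $\cI^+\ne\emptyset$.

\paragraph{Part (i).}
Given $q$ members of $\cI^+$, with repetitions allowed, join two alternatives if their pair is unmarked and the $q$ preferences are not unanimous on it. By the lemma this graph has no clique on $r+1$ vertices. By Tur\'an's theorem, the intersection of the $q$ preferences contains at least
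\[
\binom n2-\Big(1-\frac1r\Big)\frac{n^2}2-\gamma n^2
\]
comparisons. Since $\gamma\le\eps/4$, for large $n$ every intersection of at most $q$ members of $\cI^+$ has density at least $1/r-\eps\ge1/(2r)$.

Let $P_1$ be any member of $\cI^+$. If some ${\succ}\in\cI^+$ has $|P_j\setminus{\succ}|>\eps|P_j|$, set $P_{j+1}=P_j\cap{\succ}$. Otherwise stop. If the process reached $P_q$, its density would be below $(1-\eps)^{q-1}<1/(2r)$, which is impossible. So it stops at some $P_j$ with $j<q$, and this partial order has both required properties.

\paragraph{Part (ii).}
Let $T(\succ)$ be the set of the $\lceil\eps n\rceil$ best alternatives of $\succ$. By the minimax theorem, it suffices to show that for every distribution $\nu$ on $\cI^+$, some list of at most $r$ alternatives meets $T(\succ)$ with $\nu$-probability at least $1-\eps$. Suppose this fails for some $\nu$.

Draw $q$ independent pairs $(\succ_a,x_a)$, where $\succ_a$ has distribution $\nu$ and $x_a$ is uniform on $T(\succ_a)$. Let $E$ be the event that, for some set $H$ of $r$ indices, $\{x_h:h\in H\}$ meets $T(\succ_a)$ for every $a$. For a fixed $H$, condition on the draws indexed by $H$. Each of the other $q-r$ sets $T(\succ_a)$ is then met independently, with probability below $1-\eps$. Hence
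\[
\Pr(E)\le\binom qr(1-\eps)^{q-r}<\frac12 .
\]

Next condition on $\succ_1,\dots,\succ_q$, and mark pairs as in the lemma. The probability that two of the $x_a$ coincide or form a marked pair is at most
\[
\frac{q^2}{2}\cdot\frac{n+2\gamma n^2}{(\eps n)^2}=\frac14+\frac{q^2}{2\eps^2n},
\]
which is below $1/2$ for large $n$. Suppose neither happens, and order $\{x_1,\dots,x_q\}$ by the intersection of the $q$ preferences. By the lemma there are at most $r$ maximal elements. Each $x_a$ is either maximal or unanimously ranked below a maximal element, which then also belongs to $T(\succ_a)$. So $E$ occurs. This gives $\Pr(E)>1/2$, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:exact}}

Suppose $k(s)=s$, and let $\succ$ rationalize a complete data set. If $x\succ y$ and $x$ is not among the $s-1$ worst alternatives, then $x$ is the best member of some problem of size $s$ that contains $y$. Every rationalization has full attention there, so $x\succ^*y$. Thus $w_0(n)\to1$ and $r_0=1$.

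Suppose instead that $k(s)\le s-1$ for all $s$, and let $c$ maximize $\succ$. For any $y$, let ${\succ_0}=\{(x,y):x\succ y\}$. This relation is acyclic and transitive, and its filter removes at most one alternative from each menu. The filter thus belongs to all five amended models. It generates $c$ together with the preference obtained from $\succ$ by moving $y$ to the top. So nothing is revealed preferred to $y$, and $y$ was arbitrary. \qed

\subsection{Proof of Theorem \ref{thm:floors}}

By Theorem \ref{thm:law} it suffices to find the indices. The upper bounds on the index, here and in Theorem \ref{thm:alpha}, use only the following standard properties of a complete data set. In each, $x$ is chosen from a problem $Y$, and $B$ is a problem with $x\in B\subseteq Y$.
\begin{enumerate}
\item[(A)] Under LA, if each $y\in Y\setminus B$ is ranked above $x$ by some member of $\cI$, then $x$ is chosen from $B$.
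\item[(C)] Under LC, if $x$ is the best alternative in $B$ for some member of $\cI$, then $x$ is chosen from $B$.
\item[(F)] Under a floor $k$, every member of $\cI$ ranks at least $k(|Y|)$ alternatives of $Y$ weakly below $x$.
\end{enumerate}
For (A), delete the alternatives one at a time. A rationalization that ranks $y$ above $x$ does not consider $y$ in the current menu, so deleting $y$ preserves the choice. Different rationalizations may be used for different deletions. For (C), $x$ is considered in $Y$ and hence in $B$. For (F), every considered alternative is weakly below $x$.

\paragraph{Finite index in (i).}
Suppose two categories of size $s$ are confounded. Form a problem with $\lceil s/2\rceil$ members of one and $\lfloor s/2\rfloor$ members of the other. Some member of $\cI$ puts the category of the chosen alternative below the other category. By (F), $k(s)\le\lceil s/2\rceil$, that is, $2k(s)\le s+1$. So $2k(s)\ge s+2$ implies $r=1$.

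\paragraph{Finite index in (ii).}
Let $k(s)\ge2$, and let $\succ$ and $\succ'$ rationalize the same complete data set. List the alternatives as $x_1,\dots,x_n$, where $x_l$ is chosen from $X\setminus\{x_1,\dots,x_{l-1}\}$ as long as this set has at least $s$ members. List the remaining alternatives in any order.

Suppose that, for some $l$, there are $s-1$ later alternatives $y$ with $x_l\succ y$ and $y\succ'x_l$. Together with $x_l$ they form a problem of size $s$. By (C), applied to $\succ$, the alternative $x_l$ is chosen from it. But $x_l$ is its worst member under $\succ'$, contradicting (F). The same argument applies with the two preferences exchanged. Hence they disagree on at most $2(s-2)n$ pairs. Two confounded categories of size $t$ would require $t^2\le4(s-2)t$, so $r=1$.

\paragraph{Finite index in (iii).}
Let $s,s'$ satisfy the condition, and put $a=s-k(s)+1$. Then $1\le a<s$ and $a<k(s')\le s'$. Suppose that $R=\max\{s,s'\}-a+1$ categories of size $a$ are confounded. Fix a blockwise ${\succ}\in\cI$ and let $A_i$ be its lowest category. Let $Y$ consist of $A_i$ and one alternative from each other category, so that $|Y|=\max\{s,s'\}$. Let $x$ be chosen from $Y$. By (A), $x$ is chosen from every problem $B$ with $A_i\cup\{x\}\subseteq B\subseteq Y$.

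If $x\in A_i$, take such a $B$ of size $s'$. At most $a<k(s')$ of its members are weakly below $x$ under $\succ$. If $x\notin A_i$, take such a $B$ of size $s$, and a member of $\cI$ that puts $A_i$ above the category of $x$. At most $s-a<k(s)$ members of $B$ are then weakly below $x$. Both cases contradict (F), so $r<R$.

\paragraph{A construction.}
Take categories $A_1,\dots,A_R$ of arbitrary sizes, each with a fixed internal ranking. Let $\succ_j$ be the blockwise preference that respects these rankings, puts $A_j$ on top, and lists the other categories below it in increasing order of their labels.

A \emph{selection rule} assigns to each non-empty $B$ a category that meets $B$. Let $c(B)$ be the best member of $B$ in the selected category. Following \citet{MNO}, use lower contour sets as filters:
\[
F_j(B)=\{c(B)\}\cup\{y\in B:c(B)\succ_jy\}.
\]
Then $(F_j,\succ_j)$ generates $c$, and $B\setminus F_j(B)$ consists of the members of $B$ in the categories that $\succ_j$ puts above the selected one.

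Call the rule \emph{stable} if deleting an alternative outside the selected category never changes the selection. For a stable rule, deleting $y\in B\setminus F_j(B)$ changes neither $c(B)$ nor $F_j(B)$, so each $F_j$ is an attention filter. Whenever all the $F_j$ belong to a model, the data confound the $R$ categories in that model.

\paragraph{Infinite index in (i) and (iii).}
Let $h$ be a positive integer-valued function of menu size such that, for all $s\ge m$,
\begin{equation}\label{eq:threshold}
h(s)\ge k(s),\qquad\text{and}\qquad h(s)+k(s)\le s+1\ \text{ whenever }k(s)\ge2 .
\end{equation}
Select the first category with at least $h(|B|)$ members in $B$. If there is none, select the first category that meets $B$.

Let $B$ be a problem of size $s$. In the first case $|F_j(B)|\ge h(s)\ge k(s)$. In the second, $F_j$ can omit only members of $A_j$, and $B$ has fewer than $h(s)$ of them. So $|F_j(B)|\ge\max\{1,\,s-h(s)+1\}\ge k(s)$. Every $F_j$ thus respects the floor, for every $R$.

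If the condition in (i) fails, then $h=k$, extended by $1$ below $m$, satisfies \eqref{eq:threshold}. If the condition in (iii) fails, then $k$ is bounded and the constant $h=\max_sk(s)$ satisfies \eqref{eq:threshold}. With a constant $h$ the rule is stable. In both cases $r=\infty$.

\paragraph{Infinite index in (ii).}
If $k\equiv1$, let $\succ_0$ be a linear order. Its filter belongs to TRSM and keeps a single alternative, so every preference rationalizes the resulting data. \qed

\subsection{Proof of Theorem \ref{thm:alpha}}

We show that, for $R\ge2$, the index is at least $R$ if and only if $(1-\alpha)^{R-1}\ge\alpha$.

\paragraph{Sufficiency.}
Define weights $v_R=1$ and $v_i=\alpha(1-\alpha)^{-i}$ for $1\le i<R$. The inequality says exactly that no weight exceeds $1$. Summing the geometric series gives
\begin{equation}\label{eq:weights}
1+v_1+\dots+v_i=(1-\alpha)^{-i}=v_i/\alpha\qquad(1\le i<R).
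\end{equation}
In the construction above, select the first category that maximizes $|B\cap A_i|/v_i$. This rule is stable, so it remains to check the floor.

We claim that, under each $\succ_j$, the categories at or above $A_i$ have total weight at most $v_i/\alpha$. For $i<R$ these categories are among $A_j,A_1,\dots,A_i$, so the claim follows from $v_j\le1$ and \eqref{eq:weights}. For $i=R$, the total weight of all categories is $v_{R-1}/\alpha\le v_R/\alpha$.

Suppose $A_i$ is selected in $B$, and let $b=|B\cap A_i|$. Every category $A_l$ has at most $bv_l/v_i$ members in $B$. By the claim, $|B\setminus F_j(B)|\le b(1/\alpha-1)$. Since $b\le|F_j(B)|$, we obtain $|F_j(B)|\ge\alpha|B|$, as required.

\paragraph{Necessity.}
Suppose a data set confounds $R$ categories of size $t\ge m$. Starting from their union, repeatedly delete the chosen alternative, and stop as soon as every category has lost a member. Each menu from which a deletion is made contains an intact category, so it is a problem. Let $u_i$ be the number of alternatives left in $A_i$ at the end. The last category to be touched loses exactly one member, so we may relabel to get
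\[
u_1\le\dots\le u_R=t-1 .
\]

We claim that, for every blockwise ${\succ}\in\cI$ and every $i$,
\begin{equation}\label{eq:counts}
u_i+m\ \ge\ \alpha\sum_{j:\ A_j\text{ is at or above }A_i}u_j .
\end{equation}
Consider the last deletion from $A_i$. At that step some $x\in A_i$ is chosen from a menu $Y$ with $|Y\cap A_i|=u_i+1$ and $|Y\cap A_j|\ge u_j$ for all $j$. Obtain $B$ from $Y$ by removing the categories that $\succ$ puts below $A_i$. The sum in \eqref{eq:counts} is at most $|B|$, so the claim is immediate if $|B|<m$. Otherwise $B$ is a problem. Each removed category is above $A_i$ in some member of $\cI$, so $x$ is chosen from $B$ by (A). Under $\succ$, only members of $A_i$ are weakly below $x$ in $B$. Hence (F) gives $u_i+1\ge\alpha|B|$, which proves the claim.

Now choose a blockwise ${\succ}\in\cI$ that puts $A_R$ above $A_1$. Let $S_0=u_R$ and $S_i=u_R+u_1+\dots+u_i$ for $1\le i<R$. For such an $i$, let $A_l$ be the lowest of $A_1,\dots,A_i$ under $\succ$. All of $A_R,A_1,\dots,A_i$ are at or above $A_l$, so \eqref{eq:counts} gives
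\[
u_i+m\ \ge\ u_l+m\ \ge\ \alpha S_i .
\]
Since $S_{i-1}=S_i-u_i$, it follows that
\[
S_{i-1}-\frac m\alpha\ \le\ (1-\alpha)\Big(S_i-\frac m\alpha\Big)\quad(1\le i<R),
\qquad
S_{R-1}-\frac m\alpha\ \le\ \frac{u_{R-1}}\alpha\ \le\ \frac{t-1}{\alpha}.
\]
Chaining these inequalities yields $\alpha(t-1)-m\le(1-\alpha)^{R-1}(t-1)$. If the index is at least $R$, this holds for arbitrarily large $t$, and so $\alpha\le(1-\alpha)^{R-1}$. \qed

\subsection{Proof of Remarks \ref{rem:linear} and \ref{rem:lists}}

For Remark \ref{rem:linear}, at most $N$ alternatives are ever chosen, and at most $Nn$ pairs involve one of them. With the identity filter, the other alternatives can be moved to the bottom of the preference in any order. Take one such order and its reverse. Each reported comparison between two unchosen alternatives is contradicted by one of the two. Hence $|P|\le Nn+2\eps|P|$.

For Remark \ref{rem:lists}, use the data constructed for Theorem \ref{thm:alpha} with $R=\rho(\alpha)$ categories of nearly equal size. (The case $R=1$ is trivial.) For large $n$, the $\lceil\eps n\rceil$ best alternatives of $\succ_j$ lie in $A_j$. A list of fewer than $R$ alternatives misses some category. So any lottery over such lists misses some fixed $A_j$ with probability at least $1/R>\eps$. \qed

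\subsection{Proof of Corollary \ref{cor:random}}

The proofs of Theorem \ref{thm:law}(i)--(ii) and Theorem \ref{thm:design} use the model only through the fact that rationalizations survive relabeling, restriction to a subset, and deletion of observations. This is true of $\mathrm{RAM}_k$ and $\mathrm{AOM}_k$.

Attention filters are degenerate cases of RAM, and competition filters are degenerate cases of AOM. So our constructions of confounding data sets carry over.

For the upper bounds on the index, read ``chosen'' as ``chosen with positive probability,'' and pick any such alternative wherever a proof refers to the chosen one. It remains to verify (A), (C) and (F). Let $x$ be chosen from $Y$. In any rationalization, $x$ is the best member of some $T$ with $\mu(T|Y)>0$. This gives (F). Under RAM, $y\succ x$ implies $y\notin T$, so $\mu(T|Y\setminus\{y\})>0$ and $x$ is chosen from $Y\setminus\{y\}$. Iterating gives (A). Under AOM, $x$ is considered with positive probability in every $B$ with $x\in B\subseteq Y$. If it is the best member of $B$, it is chosen whenever it is considered. This gives (C). \qed

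\end{document}
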